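\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily One-dimensional tests for zero duality gap\\ in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
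\maketitle

\begin{abstract}
In finite dimensions, a convex program of finite value has no duality gap exactly when its value function has no jump along rays of feasible perturbations, and it has a Lagrange multiplier exactly when no such ray starts with slope $-\infty$. We determine when these tests remain valid for lower semicontinuous convex programs in Banach spaces. Each is valid for all programs with a given cone of feasible directions if and only if the absolutely convergent series in this cone have their sums in its linear span. No interior point of any kind is required, and the Attouch--Brezis theorem is the case in which the cone is a subspace. We also prove a dual counterpart: the image of a weak$^*$ closed convex set under an adjoint operator is weak$^*$ closed if and only if it meets every line in a closed set and its norm closure lies in its affine hull. This reduces the closed epigraph condition and Bertsekas' constraint qualification to conditions on lines, together with one inclusion between domains. For the zero duality gap condition of Borwein, Burachik and Yao, when the sum of the dual domains has closed affine hull, the reduction to lines is valid precisely in reflexive spaces.
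\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 49N15, 90C25; Secondary 46B10, 46N10, 52A07, 90C46.

\noindent{\bfseries Keywords:}
Attouch--Brezis theorem, Bertsekas constraint qualification, closed epigraph condition, convex series, Lagrange multiplier, value function, zero duality gap.

\section{Introduction}

A convex program and its dual may have different optimal values, and when the values agree the dual may have no solution. Both defects can be read from the way the primal value responds to perturbations. Let $X$ and $Y$ be Banach spaces, let $\Phi:X\times Y\to\RX$ be proper, lower semicontinuous and convex, and consider
\begin{align*}
(P)\qquad p&:=\inf_{x\in X}\Phi(x,0),\\
(D)\qquad d&:=\sup_{y^*\in Y^*}-\Phi^*(0,y^*).
\end{align*}
We assume that $(P)$ is feasible. The \emph{value function}, the set of \emph{feasible perturbations} and the \emph{cone of feasible directions} are
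\begin{equation}\label{data}
v(y):=\inf_{x\in X}\Phi(x,y),\qquad \Omega:=\dom v,\qquad \Lambda:=\bigcup_{t>0}t\Omega .
\end{equation}
It is classical that $p=d$ if and only if $v$ is lower semicontinuous at $0$. For finite $p$, a multiplier exists if and only if $v\ge p-c\|\cdot\|$ for some constant $c$ (see \cite{Gale,Rock74,Zal}). Both conditions involve all ways of approaching the origin.

When $Y$ is finite dimensional, straight approaches are enough. By \cite[Theorems~7.5 and~23.3]{Rock70}, for finite $p$ we then have
\begin{align}
p=d\quad&\Longleftrightarrow\quad \lim_{t\downarrow0}v(tu)=p\ \text{ for every }u\in\Omega,\label{test1}\\
\text{a multiplier exists}\quad&\Longleftrightarrow\quad v'(0;u)>-\infty\ \text{ for every }u\in\Omega.\label{test2}
\end{align}
The proofs use a point of the relative interior of $\Omega$. In infinite dimensions there is often no such point, and both equivalences can fail.

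Two kinds of conditions have been used instead. Those of the first kind are \emph{interiority conditions}. The theorems of Robinson \cite{Rob}, Ursescu \cite{Urs} and Attouch and Brezis \cite{AB} lead to a multiplier when $\Lambda$ is a closed subspace; see \cite[Theorem~2.7.1]{Zal}. They do not apply if some feasible direction cannot be reversed, as often happens with pointwise constraints in $L^2$. The quasi-relative interior of Borwein and Lewis \cite{BL} is available more often. With infinitely many constraints, however, it has to be supplemented by a separation hypothesis on the epigraph of $v$; see Bo\c t and Csetnek \cite{BC2}.

Those of the second kind are \emph{closedness conditions}. Let $f_1,\dots,f_m:X\to\RX$ be proper, lower semicontinuous and convex, with a common point in their domains, and put
\begin{equation}\label{Fh}
F:=f_1+\dots+f_m,\qquad h:=f_1^*\Box\cdots\Box f_m^*.
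\end{equation}
The identity $h=F^*$ says that there is no gap under any linear perturbation of the objective. It follows from the \emph{closed epigraph condition} of Burachik and Jeyakumar \cite{BJ} (see also \cite{BW}),
\begin{equation}\label{CEC}
\epi f_1^*+\dots+\epi f_m^*\quad\text{is weak$^*$ closed}.
\end{equation}
It also follows from the \emph{Bertsekas constraint qualification}, which arose in extended monotropic programming \cite{Bert,BC1}:
\begin{equation}\label{BCQ}
S_\varepsilon(x):=\sum_{i=1}^m\partial_\varepsilon f_i(x)\quad\text{is weak$^*$ closed for all $x\in\dom F$ and $\varepsilon>0$}.
\end{equation}
Borwein, Burachik and Yao \cite{BBY} proved that $h=F^*$ is equivalent to the existence of $K>0$ with
\begin{equation}\label{BBYC}
\overline{S_\varepsilon(x)}^{\,w*}\subseteq S_{K\varepsilon}(x)\quad\text{for all $x\in\dom F$ and $\varepsilon>0$}.
\end{equation}
These three conditions ask for control of weak$^*$ convergent nets in a sum of convex sets.

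The aim of this paper is to find out exactly what must be added to one-dimensional information in order to decide these questions. Our first main result (Theorem~\ref{thm:rays}) shows that each of \eqref{test1} and \eqref{test2} holds for all programs with a given cone $\Lambda$ \emph{if and only if}
\begin{equation}\label{HC}
\text{every absolutely convergent series with terms in $\Lambda$ has its sum in $\Lambda-\Lambda$.}
\end{equation}
Under \eqref{HC} the whole gap is in fact the jump of $v$ along a single ray:
\[
d=\min_{u\in\Omega}\ \lim_{t\downarrow0}v(tu).
\]
Condition \eqref{HC} holds whenever the \emph{linear span} of $\Omega$ is closed, wherever the origin lies in $\Omega$. So it holds for every feasible program with inequality constraints in a Banach lattice. It also holds for every feasible extended monotropic program in which each $\dom f_i$ affinely spans its space. If $\Lambda$ is a subspace, then \eqref{HC} says that it is closed, the right side of \eqref{test2} is automatic, and we recover the Attouch--Brezis theorem.

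Our second main result (Theorem~\ref{thm:lines}) concerns closedness. The image of a weak$^*$ closed convex set under an adjoint operator can fail to be closed in two familiar ways. It can miss an endpoint of a segment, as happens in the plane. Its closure can also leave its affine hull, as happens for operator ranges. We prove that there is no third way. Unlike Dieudonn\'e's sufficient condition \cite{Dieu}, this needs no local compactness, and to our knowledge it is new even in Hilbert space. It follows that each of \eqref{CEC} and \eqref{BCQ} holds if and only if the sets involved are closed along lines and
\begin{equation}\label{DC}
\dom F^*\subseteq\aff\big(\dom f_1^*+\dots+\dom f_m^*\big).
\end{equation}

Condition \eqref{BBYC} behaves differently (Theorem~\ref{thm:refl}). For functions such that the affine hull in \eqref{DC} is closed, it can always be tested along lines if and only if $X$ is reflexive. In a nonreflexive space it cannot even be tested on bounded nets, for any fixed $K>1$. The table collects the positive results.

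\begin{center}\small
\begin{tabular}{l|l|l}
Property & One-dimensional test & What is added\\ \hline
$p=d$ & no jump along rays & \eqref{HC}\\
a multiplier exists ($p$ finite) & no ray of slope $-\infty$ & \eqref{HC}\\
\eqref{CEC}, or \eqref{BCQ} & closedness along lines & \eqref{DC}, which is necessary\\
\eqref{BBYC} & $h$ lower semicontinuous on lines & $X$ reflexive, $\aff\dom h$ closed
\end{tabular}
\end{center}

We use several older ideas. Convex series as a substitute for interior points go back to Lifshits \cite{Lif} and Jameson \cite{Jam}. The way we dominate a rapidly vanishing sequence by a single vector is adapted from the theory of closed generating cones (see And\^o \cite{Ando}). For a value function that is monotone with respect to such a cone, our proof of \eqref{test1} is essentially that classical argument. The tree in Theorem~\ref{thm:refl} is in the spirit of the constructions of weak$^*$ derived sets by Silber \cite{Sil} and Ostrovskii \cite{Ost}.

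Section~\ref{sec:pre} fixes notation and lists the known results we need. Section~\ref{sec:main} contains the three theorems and their consequences for \eqref{CEC} and \eqref{BCQ}. In Section~\ref{sec:further} we apply them to Fenchel duality, subgradients, error bounds and sums of convex sets. Section~\ref{sec:end} closes with some questions.

\section{Preliminaries}\label{sec:pre}

All spaces are real Banach spaces, and $\NN:=\{1,2,\dots\}$. Products carry the maximum norm, and $B_X$ is the closed unit ball of $X$. Topological terms refer to the norm unless we say otherwise. We use the usual notation of convex analysis \cite{Zal}: $\iota_C$ is the indicator function, $f^*$ the conjugate, $\partial_\varepsilon f$ the $\varepsilon$-subdifferential and $\Box$ the infimal convolution. For a convex set $\Omega$ containing $0$ we write $\cone\Omega:=\bigcup_{t>0}t\Omega$. A set is \emph{closed along lines} if its intersection with each line is closed. A function is \emph{lower semicontinuous along lines} if its restriction to each line is lower semicontinuous.

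A \emph{convex series} of a set $C$ is a series $\sum_k\lambda_kc_k$ in which $(c_k)$ is a bounded sequence in $C$, $\lambda_k\ge0$ and $\sum_k\lambda_k=1$. A continuous linear image of a bounded closed convex set contains the sums of all its convex series. We say that a convex set $C$ satisfies the \emph{hull condition} if the sum of every convex series of $C$ belongs to the affine hull $\aff C$. Clearly
\begin{equation}\label{suff}
C\text{ or }\aff C\text{ is closed}\quad\Longrightarrow\quad\overline C\subseteq\aff C\quad\Longrightarrow\quad\text{the hull condition}.
\end{equation}
For a convex cone $\Lambda$ the hull condition is \eqref{HC}.

A \emph{program} with perturbation space $Y$ consists of a Banach space $X$ and a proper lower semicontinuous convex function $\Phi:X\times Y\to\RX$ with $p<+\infty$. We always use the notation \eqref{data}, and we call $\Lambda$ the \emph{cone} of the program. The function $v$ is convex, but may take the value $-\infty$. If $p$ is finite, a \emph{multiplier} is an element of $\partial v(0)$, that is, a point $y^*\in Y^*$ with $-\Phi^*(0,y^*)=p$. For finite $p$ we also put
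\[
v'(0;u):=\inf_{t>0}\frac{v(tu)-p}{t}=\lim_{t\downarrow0}\frac{v(tu)-p}{t}.
\]

\begin{fact}\label{fact:dual}\emph{(See \cite{Rock74} or \cite[Section~2.6]{Zal}.)}
For every program, $d$ is the value at $0$ of the lower semicontinuous hull of $v$. If $p$ is finite, a multiplier exists if and only if $v\ge p-c\|\cdot\|$ for some $c\ge0$.
\end{fact}

By convexity, the limit of $v$ along each feasible ray exists in $\left[-\infty,+\infty\right[$, and
\begin{equation}\label{between}
d\le\lim_{t\downarrow0}v(tu)\le p\qquad(u\in\Omega).
\end{equation}

We call $f_1,\dots,f_m:X\to\RX$ an \emph{admissible family} if these functions are proper, lower semicontinuous and convex and $\bigcap_i\dom f_i\ne\varnothing$. We then define $F$, $h$ and $S_\varepsilon(x)$ by \eqref{Fh} and \eqref{BCQ}. It is standard that $\dom h=\sum_i\dom f_i^*$ and that $F^*$ is the weak$^*$ lower semicontinuous hull of $h$. The set $\sum_i\epi f_i^*$ lies between the strict epigraph and the epigraph of $h$, so its weak$^*$ closure is $\epi F^*$.

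\begin{fact}[Borwein, Burachik and Yao]\label{fact:BBY}\emph{(See \cite[Theorem~3.2 and Proposition~3.11]{BBY}.)}
For an admissible family, $h=F^*$ if and only if \eqref{BBYC} holds for some $K>0$. Condition \eqref{CEC} holds if and only if $h=F^*$ and the infimal convolution is exact.
\end{fact}

\begin{fact}[Krein and \v Smulian]\label{fact:KS}\emph{(See \cite[Section~2.7]{Meg}.)}
A convex set $C\subseteq X^*$ is weak$^*$ closed if $C\cap rB_{X^*}$ is weak$^*$ closed for every $r>0$.
\end{fact}

\begin{fact}[James]\label{fact:James}\emph{(See \cite{James} or \cite[Section~1.13]{Meg}.)}
If $Z$ is not reflexive, there are a sequence $(e_j)$ in $B_Z$ and a bounded sequence $(\varphi_k)$ in $Z^*$ such that $\scal{e_j}{\varphi_k}\ge1$ for $k\le j$ and $\scal{e_j}{\varphi_k}=0$ for $k>j$.
\end{fact}

\section{Our main results}\label{sec:main}

The linear span of an image of a closed convex set carries a complete norm of its own. The next lemma describes this norm, which will take the place of the relative interior.

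\begin{lemma}\label{lem:key}
Let $T:Z\to Y$ be a bounded linear operator, and let $\Gamma\subseteq Z$ be closed and convex with $0\in\Gamma$. Put
\[
L:=T(\Gamma\cap B_Z),\qquad Q:=L-L,\qquad E:=\spn T(\Gamma).
\]
\begin{enumerate}
\item We have $E=\bigcup_n nQ$. The gauge $\|\cdot\|_E$ of $Q$ is a complete norm on $E$, and the inclusion of $E$ in $Y$ is continuous.
\item A convex set $C$ with $T(\Gamma)\subseteq C\subseteq E$ satisfies the hull condition in $Y$ if and only if every subset of $C$ that is bounded in $Y$ lies in a multiple of $Q$.
\item If $z_k\in2^{-k}Q$ for all $k\in\NN$, there is $u\in L$ such that $u-z_k\in L$ for all $k$.
\item If $z$ is in the closure of $T(\Gamma)$ in $(E,\|\cdot\|_E)$, there is $u$ such that $(1-s)z+su\in T(\Gamma)$ for all $s\in\left]0,1\right]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $L$ and $Q$ are bounded and convex, and they contain $0$ and the sums of their convex series. Moreover $Q=-Q$.

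(i): Each point of $\Gamma$ has a positive multiple in $\Gamma\cap B_Z$. Hence the subspace $\bigcup_nnQ$ equals $E$. Since $Q$ is bounded, its gauge is a norm and the inclusion is continuous. Suppose that $\|e_k\|_E<2^{-k}$ for all $k$. Then $\sum_ke_k$ converges in $Y$ to some $e\in Q$, and $e-\sum_{k\le n}e_k\in2^{-n}Q$. So the series converges in $E$, which proves completeness.

(ii): Note that $\aff C=E$. If every bounded sequence in $C$ is bounded in $E$, then every convex series of $C$ converges in $E$ by (i). Conversely, assume the hull condition and let $(c_k)$ be a bounded sequence in $C$. The bounded operator
\[
R:\ell^1\to Y,\qquad R\lambda:=\sum_k\lambda_kc_k,
\]
maps nonnegative sequences into $E$, so its range lies in $E$. As a map into the Banach space $E$ it has closed graph. It is therefore bounded, and $\sup_k\|c_k\|_E<\infty$.

(iii): Write $z_k=2^{-k}(a_k-b_k)$ with $a_k,b_k\in L$, and put $u:=\sum_j2^{-j}a_j\in L$. Then
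\[
u-z_k=2^{-k}b_k+\sum_{j\ne k}2^{-j}a_j\in L.
\]

(iv): Choose $c_k\in T(\Gamma)$ with $c_k-z\in4^{-k}Q$, and apply (iii) to $z_k:=2^k(c_k-z)$. We obtain $u\in L$ with
\[
\frac{z+2^{-k}u}{1+2^{-k}}=\frac{c_k+2^{-k}(u-z_k)}{1+2^{-k}}\in T(\Gamma)\qquad(k\in\NN).
\]
Since $T(\Gamma)$ is convex and contains $u$, the assertion follows.
\end{proof}

Our first main result follows. In its statement the space $X$ may vary with the program.

\begin{theorem}[Tests along rays]\label{thm:rays}
Let $\Lambda$ be the cone of some program with perturbation space $Y$. Then the following four conditions are equivalent.
\begin{enumerate}
\item $\Lambda$ satisfies the hull condition.
\item For every program with cone $\Lambda$,
\[
d=\min_{u\in\Omega}\ \lim_{t\downarrow0}v(tu),
\]
the minimum being attained.
\item For every program with cone $\Lambda$, we have $p=d$ if and only if $\lim_{t\downarrow0}v(tu)=p$ for every $u\in\Omega$.
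\item For every program with cone $\Lambda$ and finite value $p$, a multiplier exists if and only if $v'(0;u)>-\infty$ for every $u\in\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider any program with cone $\Lambda$, and choose $x_0$ with $r_0:=\Phi(x_0,0)<+\infty$. We apply Lemma~\ref{lem:key} with
\[
Z:=X\times Y\times\RR,\qquad \Gamma:=\epi\Phi-(x_0,0,r_0),\qquad T(x,y,r):=y.
\]
Then $T(\Gamma)=\Omega\subseteq\Lambda\subseteq E$, and $v\le r_0+1$ on $L$.

We first draw a consequence of (i). By Lemma~\ref{lem:key}(ii), there is $M>0$ with $\Lambda\cap B_Y\subseteq MQ$. Suppose that
\begin{equation}\label{small}
y_k\in\Omega,\qquad t_k>0,\qquad M\|y_k\|\le2^{-k}t_k\qquad(k\in\NN),
\end{equation}
and put $z_k:=y_k/t_k$ and $s_k:=t_k/(1+t_k)$. Then $z_k\in2^{-k}Q$. Lemma~\ref{lem:key}(iii) gives $u\in L\subseteq\Omega$ such that
\begin{equation}\label{straight}
u-z_k\in L\qquad\text{and}\qquad s_ku=(1-s_k)y_k+s_k(u-z_k)\qquad(k\in\NN).
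\end{equation}
By convexity,
\begin{equation}\label{ineq}
v(s_ku)\le(1-s_k)v(y_k)+s_k(r_0+1)\qquad(k\in\NN).
\end{equation}

(i)$\Rightarrow$(ii): By Fact~\ref{fact:dual}, there are $y_k\in\Omega$ with $M\|y_k\|\le4^{-k}$ and $v(y_k)\to d$. Then \eqref{small} holds with $t_k:=2^{-k}$. Since $s_k\to0$, \eqref{ineq} gives $\lim_{t\downarrow0}v(tu)\le d$, also when $d=-\infty$. Now use \eqref{between}.

(ii)$\Rightarrow$(iii): This follows from \eqref{between}.

(i)$\Rightarrow$(iv): If $y^*$ is a multiplier, then $v'(0;u)\ge\scal{u}{y^*}$ for every $u$. Suppose that there is no multiplier. By Fact~\ref{fact:dual}, there are $y_k\in\Omega$ with
\[
v(y_k)<p-4^k\|y_k\|.
\]
In particular $y_k\ne0$, and \eqref{small} holds with $t_k:=2^kM\|y_k\|$. From \eqref{ineq} we get
\[
v'(0;u)\le\frac{v(s_ku)-p}{s_k}\le\frac{v(y_k)-p}{t_k}+r_0+1-p\le-\frac{2^k}{M}+r_0+1-p
\]
for every $k$. Hence $v'(0;u)=-\infty$.

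(iii)$\Rightarrow$(i) and (iv)$\Rightarrow$(i): Suppose that (i) fails. As $\Lambda$ is a cone, Lemma~\ref{lem:key}(ii) shows that $\Lambda\cap B_Y$ is unbounded in $E$. By the uniform boundedness principle, some $\varphi\in E^*$ is unbounded on this set. Changing its sign if necessary, we find $y_k\in\Lambda\cap B_Y$ with $\varphi(y_k)\le-k^2$. On $\widetilde X\times Y$, where $\widetilde X:=Z\times\RR\times E$, define
\[
\widetilde\Phi\big((z,\lambda,e),y\big):=
\begin{cases}
\varphi(e),&\text{if $\lambda\ge1$, $z\in\lambda\Gamma$ and $Tz=e=y$};\\
+\infty,&\text{otherwise}.
\end{cases}
\]
The constraints define a nonempty closed convex set, so $\widetilde\Phi$ is proper, lower semicontinuous and convex. Since $\Lambda=\bigcup_{\lambda\ge1}\lambda T(\Gamma)$, the value function $\widetilde v$ equals $\varphi$ on $\Lambda$ and $+\infty$ elsewhere. This program has cone $\Lambda$ and value $0$, and $\widetilde v$ is linear on every feasible ray. Thus it passes both tests. But $\widetilde v(y_k/k)\le-k$ and $y_k/k\to0$, so its dual value is $-\infty$. Hence (iii) and (iv) both fail.
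\end{proof}

\begin{remark}\label{rem:hull}
\begin{enumerate}
\item[(a)] By \eqref{suff}, condition (i) holds if the tangent cone $\overline\Lambda$ of $\Omega$ at $0$ lies in $\spn\Omega$. In particular it holds if $\spn\Omega$ is closed, or if $\Lambda$ is closed. The cone of nondecreasing functions in $C[0,1]$ satisfies (i) although its span is not closed.
\item[(b)] Suppose that the perturbed constraint is $G(x)\le y$, where $Y$ is ordered by a convex cone $Y_+$ with $Y_+-Y_+=Y$. Then $Y_+\subseteq\Omega$, so (i) holds. This covers all Banach lattices.
\end{enumerate}
\end{remark}

In finite dimensions the minimum in (ii) is attained at every relative interior point of $\Omega$. The next example shows that a quasi-relative interior point need not attain it.

\begin{example}
Let $X=\RR^2$, $Y=\ell^2$ and $w:=(1/n)_{n\in\NN}$. Put $\Phi((a,b),y):=\max\{-1,-\sqrt{ab}\}$ if $a,b\ge0$ and $y\ge aw$, and $\Phi:=+\infty$ otherwise. Then $\Omega=\ell^2_+$. For $y\in\Omega$ we have $v(y)=-1$ if $\inf_nny_n>0$, and $v(y)=0$ otherwise. So $p=0$ and $d=-1$, and the gap appears along $w$. It does not appear along the strictly positive sequence $(1/n^2)_{n\in\NN}$.
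\end{example}

Without the hull condition, the two tests still describe the \emph{algebraic} dual problem, in which multipliers need not be continuous. For recent work on such duals, see \cite{KKM}.

\begin{corollary}[Algebraic multipliers]\label{cor:alg}
Let $Y'$ be the space of all linear functionals on $Y$. For every program,
\[
\sup_{\varphi\in Y'}\ \inf_{x,y}\{\Phi(x,y)-\varphi(y)\}=\min_{u\in\Omega}\ \lim_{t\downarrow0}v(tu).
\]
If $p$ is finite, then $v\ge p+\varphi$ for some $\varphi\in Y'$ if and only if $v'(0;u)>-\infty$ for every $u\in\Omega$.
\end{corollary}

\begin{proof}
The inner infimum is at most $v(tu)-t\varphi(u)$. So the supremum is at most each of the limits, and the condition on $v'(0;\cdot)$ is necessary. For the converse statements, let $E=\spn\Omega$ be the Banach space in the preceding proof. The restriction of $\Phi$ to $X\times E$ is a program whose cone spans its perturbation space $E$. Apply Theorem~\ref{thm:rays}(ii) and (iv) to this program, and extend the functionals in $E^*$ linearly to $Y$.
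\end{proof}

We turn to closedness conditions. In our second main result the affine hull need not be closed, and the hull condition becomes part of the characterization.

\begin{theorem}[Closedness along lines]\label{thm:lines}
Let $A:X\to Y$ be a bounded linear operator, let $\Gamma\subseteq Y^*$ be nonempty, weak$^*$ closed and convex, and put $C:=A^*(\Gamma)$. Then the following three conditions are equivalent.
\begin{enumerate}
\item $C$ is weak$^*$ closed.
\item $C$ is closed along lines, and its norm closure is contained in $\aff C$.
\item $C$ is closed along lines and satisfies the hull condition.
\end{enumerate}
\end{theorem}

\begin{proof}
Only (iii)$\Rightarrow$(i) needs an argument. After a translation, $0\in\Gamma$. We use Lemma~\ref{lem:key} with $T=A^*$. The set $Q$ and the sets $L_n:=A^*(\Gamma\cap nB_{Y^*})$ are weak$^*$ compact, and $C=\bigcup_nL_n$.

Since $C$ is closed along lines, Lemma~\ref{lem:key}(iv) shows that $C$ is closed in the Banach space $E$. Fix $r>0$ and put $G:=C\cap rB_{X^*}$. Then $G$ is nonempty, convex and closed in $E$. By Lemma~\ref{lem:key}(ii), $G\subseteq MQ$ for some $M$. In view of Fact~\ref{fact:KS}, it suffices to prove that $G$ is weak$^*$ closed.

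Suppose that a net $(a_\alpha)$ in $G$ converges weak$^*$ to a point $z\notin G$. As $MQ$ is weak$^*$ compact, $z\in E$. For $c\in G$ define
\[
\tau(c):=\min\{t\in[0,1]\mid z+t(c-z)\in G\},\qquad \pi(c):=z+\tau(c)(c-z).
\]
Because $G$ is closed in $E$, the minimum exists and $\tau$ is lower semicontinuous on $G$ for $\|\cdot\|_E$. Also $\tau>0$. Let
\[
V:=\{c\in G\mid\tau(c)=1\}
\]
be the set of points of $G$ that are visible from $z$. Then $\pi(G)=V$. At each point of $V$ the function $\tau$ takes its largest value. Hence $\tau$ and $\pi$ are continuous there for $\|\cdot\|_E$.

The closure of $V$ in $E$ is a nonempty complete metric space, and it is covered by the sets $L_n$, which are closed in $E$. By Baire's theorem there are $n\in\NN$, $c\in V$ and $\rho>0$ such that
\[
c'\in V\ \text{ and }\ \|c'-c\|_E<\rho\quad\Longrightarrow\quad c'\in L_n.
\]
Now $\pi$ is continuous at $c$, $\pi(c)=c$, and $G$ is bounded in $E$. So there is $\delta\in\left]0,1\right[$ with
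\begin{equation}\label{trap}
\pi\big((1-\delta)c+\delta a\big)\in L_n\cap rB_{X^*}\qquad\text{for all }a\in G.
\end{equation}
Passing to a subnet, we may assume that $\tau((1-\delta)c+\delta a_\alpha)\to t\in[0,1]$. Put $a=a_\alpha$ in \eqref{trap} and take the weak$^*$ limit. This gives
\[
z+t(1-\delta)(c-z)\in L_n\cap rB_{X^*}\subseteq G.
\]
Hence $\tau(c)\le1-\delta$, which contradicts $c\in V$.
\end{proof}

\begin{corollary}[Closed epigraph and Bertsekas conditions]\label{cor:CQ}
Let $f_1,\dots,f_m$ be an admissible family on $X$.
\begin{enumerate}
\item Condition \eqref{CEC} holds if and only if \eqref{DC} holds, $h$ is lower semicontinuous along lines, and the infimal convolution $h$ is exact on its domain.
\item Condition \eqref{BCQ} holds if and only if \eqref{DC} holds and $S_\varepsilon(x)$ is closed along lines for all $x\in\dom F$ and $\varepsilon>0$.
\end{enumerate}
\end{corollary}

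\begin{proof}
Necessity follows in both cases from Fact~\ref{fact:BBY}. For sufficiency, note that a finite sum of weak$^*$ closed convex sets is the image of their product under the adjoint of a diagonal map. So Theorem~\ref{thm:lines} applies to such sums.

(i): By exactness, $C:=\sum_i\epi f_i^*$ equals $\epi h$, and is therefore closed along lines. By \eqref{DC},
\[
\overline C\subseteq\epi F^*\subseteq(\aff\dom h)\times\RR=\aff C.
\]

(ii): The set $\partial_\varepsilon f_i(x)$ is the sublevel set at height $\varepsilon>0$ of the convex function $f_i^*+f_i(x)-\scal{x}{\cdot}$, whose infimum is $0$. Its affine hull is therefore $\aff\dom f_i^*$, and so $\aff S_\varepsilon(x)=\aff\dom h$. By \eqref{DC},
\[
\overline{S_\varepsilon(x)}\subseteq\partial_{m\varepsilon}F(x)\subseteq\dom F^*\subseteq\aff S_\varepsilon(x).\qedhere
\]
\end{proof}

\begin{remark}
Condition \eqref{DC} is automatic if the domain of one conjugate affinely spans $X^*$. This happens if some $f_i$ is coercive. It also happens if $X$ is a Banach lattice and some $\dom f_i$ lies in $X_+$, since then $\dom f_i^*-X_+^*\subseteq\dom f_i^*$. In these cases \eqref{CEC} and \eqref{BCQ} are equivalent to closedness along lines alone.
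\end{remark}

For $K=1$, Fact~\ref{fact:KS} allows \eqref{BBYC} to be tested on bounded nets in every Banach space. We now show that this, and the reduction to lines, depend on the space once exact closedness is given up.

\begin{theorem}[Reflexivity]\label{thm:refl}
Let $X$ be a Banach space and let $K>1$. Then the following three conditions are equivalent.
\begin{enumerate}
\item $X$ is reflexive.
\item We have $h=F^*$ for every admissible family such that $\aff\dom h$ is closed and $h$ is lower semicontinuous along lines.
\item We have $h=F^*$ for every admissible family such that, for all $x\in\dom F$ and $\varepsilon>0$, the weak$^*$ limits of bounded nets in $S_\varepsilon(x)$ belong to $S_{K\varepsilon}(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $X$ is reflexive, the weak$^*$ closure of a convex subset of $X^*$ is its norm closure. Thus (i)$\Rightarrow$(iii) follows from Fact~\ref{fact:BBY}.

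(i)$\Rightarrow$(ii): The set $C:=\sum_i\epi f_i^*$ has norm closure $\epi F^*$, and its affine hull is closed. Apply Lemma~\ref{lem:key} to the addition map and a translate of $\prod_i\epi f_i^*$. By the open mapping theorem, $\|\cdot\|_E$ is equivalent to the given norm on $E$. By Lemma~\ref{lem:key}(iv), each point of $\epi F^*$ is a limit, along a segment, of points of $C\subseteq\epi h$. Since $\epi h$ is closed along lines, $\epi F^*\subseteq\epi h$. Hence $h=F^*$.

(ii)$\Rightarrow$(i) and (iii)$\Rightarrow$(i): Let $X$ be nonreflexive. Up to isomorphism, $X=Z\times\RR$ with $Z$ nonreflexive. Take $(e_j)$ and $(\varphi_k)$ from Fact~\ref{fact:James}, and fix $\theta\in\left]1/K,1\right[$. For $n\ge0$ and $s=(s_1,\dots,s_n)\in\NN^n$, put
\[
x_s:=\theta^n\sum_{l=1}^n2^{-(s_1+\dots+s_{l-1})}e_{s_l},\qquad \delta_s:=\theta^n2^{-(s_1+\dots+s_n)},
\]
where empty sums are zero. Writing $sj:=(s_1,\dots,s_n,j)$, we have
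\begin{equation}\label{tree}
\|x_s\|\le2\theta^n,\qquad x_{sj}=\theta(x_s+\delta_se_j),\qquad \delta_{sj}=\theta2^{-j}\delta_s.
\end{equation}
Let $C$ be the closed convex hull of all the points $(x_s,\delta_s)$. It is bounded and contains $0$. Put $f_1:=\iota_C$ and $f_2:=\iota_{Z\times\{0\}}$.

\emph{Step 1: $\dom F=\{0\}$.} Let $(z,0)\in C$. There are finitely supported probability measures $\mu_i$ on $\bigcup_n\NN^n$ with
\[
\sum_s\mu_i(s)x_s\to z\qquad\text{and}\qquad\sum_s\mu_i(s)\delta_s\to0.
\]
Since $z$ lies in the closed span of the $e_j$ and $(\varphi_k)$ is bounded, $\scal{z}{\varphi_k}\to0$. Fix $n$. For $\sigma\in\NN^r$ with $r\le n$, let $m_i(\sigma)$ be the $\mu_i$-measure of the set of those $s\in\NN^n$ that extend $\sigma$. We show by downward induction on $r$ that $m_i(\sigma)\to0$ as $i\to\infty$.

For $r=n$ this holds because $\delta_\sigma>0$. Let $r<n$, and put $\gamma:=\theta^n2^{-(\sigma_1+\dots+\sigma_r)}$. All the numbers $\scal{x_s}{\varphi_k}$ are nonnegative, and $\scal{x_s}{\varphi_k}\ge\gamma$ if $s\in\NN^n$ extends $\sigma$ and $s_{r+1}\ge k$. Hence, for each $k$,
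\[
m_i(\sigma)\le\sum_{j<k}m_i(\sigma j)+\frac1\gamma\sum_s\mu_i(s)\scal{x_s}{\varphi_k}.
\]
The induction hypothesis gives $\limsup_im_i(\sigma)\le\scal{z}{\varphi_k}/\gamma$. Letting $k\to\infty$ completes the induction.

The case $r=0$ says that $\mu_i(\NN^n)\to0$ for each $n$. By \eqref{tree}, $\|z\|\le2\theta^N$ for every $N$. So $z=0$, and consequently $F^*=0$.

\emph{Step 2: the function $h$.} Since $f_2^*=\iota_{\{0\}\times\RR}$, the value $h(z^*,a)$ does not depend on $a$, and we write it as $h(z^*)$. We have
\begin{equation}\label{hform}
h(z^*)=\inf_{t\in\RR}\ \sup_s\big\{\scal{x_s}{z^*}+t\delta_s\big\}=\inf_{\eta>0}\ \sup_{\delta_s<\eta}\scal{x_s}{z^*}.
\end{equation}
To obtain ``$\ge$'' in the last equality, fix $t$ and let $\eta\downarrow0$. To obtain ``$\le$'', fix $\eta$ and let $t\to-\infty$. Thus $h$ is finite and convex on $X^*$, and so it is continuous along lines. Sequences $s$ of length one show that $h(\varphi_1)\ge\theta>0$. Hence $h\ne F^*$, and (ii) fails.

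\emph{Step 3: bounded nets.} As $\partial_\varepsilon f_1(0)=\{f_1^*\le\varepsilon\}$ and $\partial_\varepsilon f_2(0)=\{0\}\times\RR$, we have
\[
\{h<\varepsilon\}\subseteq S_\varepsilon(0)\subseteq\{h\le\varepsilon\}.
\]
Let $z_\alpha^*\to z^*$ weak$^*$, with $\|z^*_\alpha\|\le R$ and $h(z_\alpha^*)\le\varepsilon$. For each $s$, \eqref{tree} and \eqref{hform} give
\[
\varepsilon\ge\limsup_{j\to\infty}\scal{x_{sj}}{z_\alpha^*}\ge\theta\big(\scal{x_s}{z_\alpha^*}-\delta_sR\big).
\]
In the limit, $\scal{x_s}{z^*}\le\varepsilon/\theta+\delta_sR$ for every $s$. By \eqref{hform}, $h(z^*)\le\varepsilon/\theta<K\varepsilon$. So the family satisfies the hypothesis in (iii), although $h\ne F^*$. Hence (iii) fails.
\end{proof}

In Theorem~\ref{thm:refl}(ii), closedness of the affine hull cannot be weakened to \eqref{DC}, even in Hilbert space. Thus, without exactness, the other two conditions in Corollary~\ref{cor:CQ}(i) do not exclude a gap.

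\begin{example}
On $X=X^*=\ell^2\times\RR$, let $f_1:=q^*$ and $f_2:=\iota_{\ell^2\times\{0\}}$, where
\[
q(y,a):=\max\Big\{\|y\|_1,\ \sup_{n\in\NN}\Big(2\sum_{i=1}^ny_i-\frac an\Big)\Big\}.
\]
Then \eqref{DC} holds and $h$ is lower semicontinuous along lines, but $h\ne F^*$.
\end{example}

\begin{proof}
The function $q$ is nonnegative, lower semicontinuous and sublinear. So $f_1^*=q$ and $f_1(0)=0$. Letting $a\to+\infty$ in $q$, we find that
\[
h(y,a)=\max\Big\{\|y\|_1,\ 2\sum_iy_i\Big\}\quad\text{for }y\in\ell^1,
\]
and that $h=+\infty$ elsewhere. A line either lies in $\ell^1\times\RR$ or meets it in at most one point, so $h$ is lower semicontinuous along lines. Since $\|\cdot\|_1$ is lower semicontinuous and convex on $\ell^2$, we have $F^*(y,a)\ge\|y\|_1$, which gives \eqref{DC}. Finally, let $(e_j)$ be the standard basis. The vectors $y^n:=e_1-\frac1{3n}(e_2+\dots+e_{n+1})$ converge to $e_1$ in $\ell^2$, while $h(y^n,0)=4/3<2=h(e_1,0)$.
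\end{proof}

\section{Further consequences of our main results}\label{sec:further}

We begin by recovering the classical interiority theorem.

\begin{corollary}[Attouch and Brezis]\emph{(See \cite{AB} and \cite[Theorem~2.7.1]{Zal}.)}
If the cone of a program is a closed subspace and $p$ is finite, then a multiplier exists.
\end{corollary}

\begin{proof}
Given $u\in\Omega$, choose $\varepsilon>0$ and $r\in\RR$ with $v(-\varepsilon u)<r$. Convexity gives $v'(0;u)\ge(p-r)/\varepsilon$. Apply Theorem~\ref{thm:rays}(iv).
\end{proof}

The next corollary treats objectives of the form $f+g\circ A$, which are the subject of the third question in \cite{BBY}.

\begin{corollary}[Fenchel duality]\label{cor:fenchel}
Let $A:X\to Y$ be bounded and linear, and let $f:X\to\RX$ and $g:Y\to\RX$ be proper, lower semicontinuous and convex. Suppose that $\Omega:=\dom g-A(\dom f)$ contains $0$ and that $\cone\Omega$ satisfies the hull condition, as it does when $\spn\Omega$ is closed. Fix $x^*\in X^*$ and put
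\[
v(y):=\inf_{x\in X}\{f(x)+g(Ax+y)-\scal{x}{x^*}\}.
\]
Then
\begin{equation}\label{conj}
(f+g\circ A)^*(x^*)=\inf_{y^*\in Y^*}\{f^*(x^*-A^*y^*)+g^*(y^*)\}
\end{equation}
if and only if $\lim_{t\downarrow0}v(tu)=v(0)$ for every $u\in\Omega$. If $v(0)$ is finite, then \eqref{conj} holds with an attained infimum if and only if $v'(0;u)>-\infty$ for every $u\in\Omega$.
\end{corollary}

\begin{proof}
For $\Phi(x,y):=f(x)+g(Ax+y)-\scal{x}{x^*}$, the two sides of \eqref{conj} are $-p$ and $-d$. Apply Theorem~\ref{thm:rays}.
\end{proof}

Take $f=0$, $g(y_1,\dots,y_m)=\sum_if_i(y_i)$ and the diagonal map $A$, and let $x^*$ vary. Under the hull condition, this gives purely primal characterizations of \eqref{BBYC} and \eqref{CEC}. Another special case is the problem studied in \cite{Bert,BC1}.

\begin{corollary}[Extended monotropic programming]
For $i=1,\dots,m$, let $f_i:X_i\to\RX$ be proper, lower semicontinuous and convex, with $\aff\dom f_i=X_i$. Let $S$ be a closed subspace of $\prod_iX_i$ that meets $\prod_i\dom f_i$. Then
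\[
\sup_{x^*\in S^\perp}\ \sum_{i=1}^m-f_i^*(x_i^*)=\min_{u\in\prod_iX_i}\ \lim_{t\downarrow0}\ \inf_{x\in S+tu}\ \sum_{i=1}^mf_i(x_i).
\]
\end{corollary}

\begin{proof}
Let $\Phi(x,y):=\iota_S(x)+\sum_if_i(x_i+y_i)$. Then $\Omega=\prod_i\dom f_i-S$ spans the whole space, and the left side is $d$. Apply Theorem~\ref{thm:rays}(ii). The limit is unchanged when $u$ is multiplied by a positive number, and it is $+\infty$ for $u\notin\cone\Omega$.
\end{proof}

The case $X=\{0\}$ of Theorem~\ref{thm:rays}(iv) extends the criterion in \cite[Theorem~23.3]{Rock70}.

\begin{corollary}[Subgradients]
Let $f:Y\to\RX$ be proper, lower semicontinuous and convex, and let $y\in\dom f$. Suppose that $\cone(\dom f-y)$ satisfies the hull condition, as it does when $\aff\dom f$ is closed. Then $\partial f(y)\ne\varnothing$ if and only if $f'(y;u)>-\infty$ for every $u\in Y$.
\end{corollary}

The usual compactness conditions for zero duality gap are uniform over small perturbations. Under the hull condition, no uniformity has to be checked.

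\begin{corollary}[Compactness]
Suppose that the cone of a program satisfies the hull condition, and that $\{x\mid\Phi(x,y)\le r\}$ is weakly compact for each $y\in\Omega$ and $r\in\RR$. Then $p=d$.

In particular, let $X$ be reflexive and let $f,g$ be an admissible family. If $\spn(\dom g-\dom f)$ is closed and $\dom f\cap(\dom g-y)$ is bounded for each $y\in X$, then $(f+g)^*=f^*\Box g^*$.
\end{corollary}

\begin{proof}
Let $u\in\Omega$ attain the minimum in Theorem~\ref{thm:rays}(ii), and choose $\bar x$ with $\Phi(\bar x,u)<+\infty$. Given a real number $r>d$, there are $t_k\in\left]0,1/2\right[$ and $x_k\in X$ with $t_k\to0$ and $\Phi(x_k,t_ku)\le r$. Put $\mu_k:=1/(2-2t_k)$. By convexity,
\[
\Phi\big(\mu_kx_k+(1-\mu_k)\bar x,\ u/2\big)\le\max\{r,\Phi(\bar x,u)\}.
\]
The first arguments thus lie in one weakly compact set. As $\mu_k\to1/2$, the sequence $(x_k)$ has a weak cluster point $x$. Weak lower semicontinuity gives $\Phi(x,0)\le r$, so $p\le r$. The last statement follows by taking $\Phi(x,y)=f(x)+g(x+y)-\scal{x}{x^*}$.
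\end{proof}

Error bounds can also be verified one ray at a time.

\begin{corollary}[Error bounds]
Let $\Gamma\subseteq X\times Y$ be closed and convex with $(0,0)\in\Gamma$. Let $\Omega$ be its projection on $Y$, and put $S:=\{x\mid(x,0)\in\Gamma\}$. If $\cone\Omega$ satisfies the hull condition, then the following are equivalent.
\begin{enumerate}
\item There is $c\ge0$ such that $\dist(x,S)\le c\|y\|$ whenever $(x,y)\in\Gamma$ and $\|x\|\le1$.
\item For each $u\in\Omega$ there is $c_u\ge0$ such that $\dist(x,S)\le c_ut$ whenever $t>0$, $(x,tu)\in\Gamma$ and $\|x\|\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (i) implies (ii). Suppose that (ii) holds and (i) fails. Choose $(x_k,y_k)\in\Gamma$ with $\|x_k\|\le1$ and $\dist(x_k,S)>4^k\|y_k\|$. Then $y_k\ne0$. Lemma~\ref{lem:key}, applied to the projection on $Y$, gives $M>0$ with $B_Y\cap\cone\Omega\subseteq MQ$. With $t_k:=2^kM\|y_k\|$, we obtain $z_k$, $s_k$ and $u$ as in \eqref{straight}. Pick $w_k\in B_X$ with $(w_k,u-z_k)\in\Gamma$, and put $x_k':=(1-s_k)x_k+s_kw_k$. Then $(x_k',s_ku)\in\Gamma$, $\|x_k'\|\le1$ and $\|x_k'-x_k\|\le2s_k$. Hence
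\[
4^k\|y_k\|<\dist(x_k,S)\le(c_u+2)s_k\le(c_u+2)2^kM\|y_k\|,
\]
which is impossible for large $k$.
\end{proof}

We finish with two consequences of Theorem~\ref{thm:lines}.

\begin{corollary}[Sums of convex sets]
A finite sum of nonempty closed convex subsets of a reflexive space is closed if and only if it is closed along lines and its closure lies in its affine hull.
\end{corollary}

\begin{proof}
A reflexive space is a dual space in which closed convex sets are weak$^*$ closed. Apply Theorem~\ref{thm:lines} to the diagonal map.
\end{proof}

For cones, the condition on the affine hull becomes an estimate in the primal space.

\begin{corollary}[Cones]\label{cor:cones}
Let $A:X\to Y$ be bounded and linear, and let $S\subseteq Y$ be a closed convex cone with polar $S^\circ:=\{y^*\mid\scal{y}{y^*}\le0\text{ for all }y\in S\}$. Then $A^*(S^\circ)$ is weak$^*$ closed if and only if it is closed along lines and, for some $M>0$,
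\begin{equation}\label{sym}
\dist\big(x,A^{-1}(S)\big)\le M\big(\dist(Ax,S)+\dist(-Ax,S)\big)\qquad(x\in X).
\end{equation}
\end{corollary}

\begin{proof}
By the bipolar theorem, the weak$^*$ closure of $C:=A^*(S^\circ)$ is $W:=(A^{-1}(S))^\circ$. Use Lemma~\ref{lem:key} with $T=A^*$ and $\Gamma=S^\circ$. The distance to a closed convex cone is the support function of the part of its polar in the unit ball. So the two sides of \eqref{sym} are the support functions of the weak$^*$ compact convex sets $W\cap B_{X^*}$ and $MQ$. Thus \eqref{sym} means that $W\cap B_{X^*}\subseteq MQ$. If $C=W$, this holds for some $M$ by Lemma~\ref{lem:key}(ii). Conversely, it implies that $\overline C\subseteq W\subseteq\aff C$, and Theorem~\ref{thm:lines} applies.
\end{proof}

\begin{remark}
For $S=\{0\}$, closedness along lines is automatic and Corollary~\ref{cor:cones} is a form of Banach's closed range theorem. The term $\dist(-Ax,S)$ cannot be omitted from \eqref{sym}. Indeed, Bauschke, Borwein and Tseng \cite{BBT} found two closed convex cones in $\RR^4$ that are not linearly regular, although the sum of their polars is closed.
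\end{remark}

\section{Conclusion}\label{sec:end}

The hull condition is the weakest assumption on the cone of feasible directions under which zero duality gap and the existence of multipliers can be decided along rays in Banach spaces. On the dual side, the same condition is exactly what separates closedness along lines from weak$^*$ closedness, for sums and adjoint images of weak$^*$ closed convex sets. We leave the following questions.
\begin{enumerate}
\item What is the exact analogue of Theorem~\ref{thm:rays} in Fr\'echet spaces?
\item Our proof that the hull condition is necessary changes the space $X$ and replaces $\Omega$ by its cone. Which condition is necessary and sufficient for \eqref{test1} when both $X$ and $\dom\Phi$ are prescribed?
\item Is there a test along rays for the maximality of a sum of two maximally monotone operators on a reflexive space, when the difference of their domains has closed span?
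\end{enumerate}

\end{document}
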